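# The Projection Complexity of Intersecting Two Smooth Manifolds: Curvature, Optimal Acceleration, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearization predicts that two manifolds meeting at a small angle $\theta$ can be intersected with $O(\theta^{-1})$ projections per fixed error reduction. We determine the nonlinear cost. Let both manifolds have reach at least one and unit $C^{k,\alpha}$ bounds, where $k\ge2$ and $p=k+\alpha>2$. Let the initial residual be at most $r$, and assume intrinsic transversality with angle $\theta$ for all pairs of points within distance $2r$. We consider deterministic algorithms that may project any point within unit distance of a manifold. For sufficiently small $\theta$, $r$ and $\varepsilon/r$, the dimension-free minimax number of projections needed to reach residual $\varepsilon$ is, up to constants depending on $p$,
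$$
\theta^{-1}\log(r/\varepsilon)+r^{1/3}\theta^{-5/3}+r^{1/2}\theta^{-(3p-2)/(2p-2)}.
$$
Thus the predicted cost holds in the worst case exactly when $r=O(\theta^2)$. Beyond this threshold it already fails for an affine subspace and the graph of a quadratic map. A single method attains the bound without knowing $\theta$, $r$ or $p$.

## 1 Introduction

Alternating projections (AP) seek a point of $\mathcal M:=\mathcal M_1\cap\mathcal M_2$ by projecting in turn onto two submanifolds of a Euclidean space $\mathcal E$. Near a transversal or clean intersection, AP converges linearly [2, 14]. A fixed error reduction takes order $\theta^{-2}$ projections when the Friedrichs angle $\theta$ is small. Its limiting map also supplies retractions for optimization on $\mathcal M$ [5].

For subspaces, the cost can be reduced to order $\theta^{-1}$, and exact minimax results are known [9]. On manifolds, tuned generalized alternating projections attain the accelerated rate asymptotically [7]. Zheng and Chen [20] proved local convergence of Chebyshev-accelerated AP for each fixed degree. Their limiting spectral factor predicts $O(\theta^{-1})$ evaluations, but their neighborhood and prefactor may depend on the degree. As they note in [20, Remark 5.6], this yields no uniform bound on the nonlinear work. We ask when any method can realize the prediction, and what replaces it otherwise.

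We measure infeasibility by
$$
\operatorname{res}(x):=\bigl(\operatorname{dist}(x,\mathcal M_1)^2+\operatorname{dist}(x,\mathcal M_2)^2\bigr)^{1/2}.
$$
The manifolds have unit reach and unit $C^{k,\alpha}$ bounds, with $p=k+\alpha>2$. The angle condition is imposed on all pairs of points within distance $2r$, since the angle on $\mathcal M$ alone does not control the problem away from $\mathcal M$. Let $\mathsf N_p(\theta,r,\varepsilon)$ be the number of local projections that the best deterministic algorithm needs to reduce the residual from $r$ to $\varepsilon$, in the worst case over all dimensions. Section 2 gives the precise definitions. For sufficiently small $\theta$, $r$ and $\varepsilon/r$, we prove
$$
\mathsf N_p(\theta,r,\varepsilon)\asymp
\mathsf B_p(\theta,r,\varepsilon):=\frac1\theta\log\frac r\varepsilon+\frac{r^{1/3}}{\theta^{5/3}}+\frac{r^{1/2}}{\theta^{\beta_p}},
\qquad \beta_p:=\frac{3p-2}{2p-2}.
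\tag{1.1}
$$
The first term is the cost for subspaces, and the other two are caused by curvature. For a fixed small ratio $\varepsilon/r$, the orders are as follows.

| Initial residual | $C^{2,1}$ manifolds | $C^{3,1}$ or smoother |
|---|---|---|
| $r\le\theta^2$ | $\theta^{-1}$ | $\theta^{-1}$ |
| $\theta^2\le r\le\theta^{1/2}$ | $r^{1/3}\theta^{-5/3}$ | $r^{1/3}\theta^{-5/3}$ |
| $r\ge\theta^{1/2}$ | $r^{1/2}\theta^{-7/4}$ | $r^{1/3}\theta^{-5/3}$ |

The exponents $7/4$ and $5/3$ are familiar from the search for stationary points of smooth nonconvex functions. Upper bounds are given in [3, 11], and Zhou [21] proved matching exponents from below, improving on [4]. See [22] for randomized algorithms. Inserting a gap $r^2$ and a gradient tolerance $\theta r$ into these upper bounds gives $r^{1/4}\theta^{-7/4}$ for a Lipschitz Hessian, which (1.1) shows is not sharp here. For a Lipschitz third derivative it gives $r^{1/3}\theta^{-5/3}$ times a logarithm.

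These lower bounds do not apply to our problem, because a hard instance must consist of two manifolds, resist both projection oracles, and satisfy the angle condition. Lower bounds under a Polyak–Łojasiewicz inequality are known for gradient oracles [19] and Gauss–Newton-type methods [18].

The paper makes three contributions.

1. *An optimal method without tuning.* One algorithm attains (1.1) for every $p>2$, given only the unit of length and a stopping tolerance (Theorem 4.1). It combines the convexity tests of [3] with recursive regularization [1, 10]. The geometric ingredient is that the squared residual is unusually close to a cubic along any direction in which convexity fails (Proposition 3.2).

2. *Matching lower bounds.* Each term of (1.1) is necessary for every deterministic algorithm in this model, whatever its memory or adaptivity (Theorem 5.1). The construction adapts the block chains of [21] to pairs of manifolds.

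3. *The range of the Chebyshev prediction.* The worst-case cost of a fixed small relative reduction is $O(\theta^{-1})$ if and only if $r=O(\theta^2)$. Additional smoothness does not move this threshold (Corollary 5.7).

Section 2 sets up the problem. Sections 3 and 4 prove the upper bound, and Section 5 proves the lower bound. Appendix A verifies the two chains used there.

## 2 Geometric and oracle preliminaries

Write $p=k+\alpha$, with an integer $k\ge2$ and $0<\alpha\le1$. Multilinear maps carry their Euclidean operator norms. The letters $c$ and $C$ denote positive constants that depend at most on $p$ and may change between occurrences. Tangent and normal spaces are $T_z\mathcal N$ and $N_z\mathcal N$. We abbreviate the metric projection $P_{\mathcal M_i}$ to $P_i$.

### 2.1 Regular manifolds and the angle condition

**Definition 2.1 (Regular manifold).** A closed embedded $C^2$ submanifold $\mathcal N\subset\mathcal E$ is *$p$-regular* if
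$$
\|P_{N_z\mathcal N}(z'-z)\|\le\tfrac12\|z'-z\|^2,\qquad z,z'\in\mathcal N,
\tag{2.1}
$$
and for each $z\in\mathcal N$ there is a map $\chi_z$ from the unit ball of $T_z\mathcal N$ into $\mathcal N$ such that:

- $\chi_z(0)=z$ and $D\chi_z(0)\xi=\xi$;
- $\|D^j\chi_z\|\le1$ for $2\le j\le k$, and $D^k\chi_z$ is $\alpha$-Hölder with constant one;
- each $z'\in\mathcal N$ with $\|z'-z\|\le1/4$ equals $\chi_z(\xi)$ for some $\|\xi\|\le2\|z'-z\|$.

Every compact $C^{k,\alpha}$ submanifold without boundary becomes $p$-regular after a dilation. For $p>4$, a $p$-regular manifold is $4$-regular.

Condition (2.1) says that the reach is at least one. It implies that $P_{\mathcal N}$ is single-valued at distances below $1$ and $2$-Lipschitz at distances at most $1/2$. At distances below $1$, the gradient of $\frac12\operatorname{dist}(\cdot,\mathcal N)^2$ is $\mathrm{Id}-P_{\mathcal N}$ [8, Theorems 4.8 and 4.18].

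**Definition 2.2 (Instance class).** Let $0<\theta\le\pi/2$ and $0<r<1/4$. The class $\mathcal C_p(\theta,r)$ consists of the triples $(\mathcal M_1,\mathcal M_2,x_0)$, in any finite dimension, for which both manifolds are $p$-regular, $\operatorname{res}(x_0)\le r$, and
$$
\sum_{i=1}^2\|P_{T_{q_i}\mathcal M_i}(q_1-q_2)\|^2\ge(1-\cos\theta)\|q_1-q_2\|^2
\tag{2.2}
$$
whenever $q_i\in\mathcal M_i$ and $\|q_1-q_2\|\le2r$.

Condition (2.2) is a uniform form of intrinsic transversality [6]. For distinct subspaces with Friedrichs angle $\theta_F$, the least nonzero eigenvalue of the sum of their projectors is $1-\cos\theta_F$. So for subspaces, (2.2) means $\theta_F\ge\theta$. For manifolds, letting $q_1,q_2$ approach a common point shows that the Friedrichs angle is at least $\theta$ throughout $\mathcal M$.

For $C^2$ manifolds, intrinsic transversality and clean intersection are equivalent [17]. In particular, compact manifolds that intersect cleanly satisfy (2.2) for some $\theta,r>0$.

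### 2.2 Projection complexity

A *query* is a pair $(i,y)$. The oracle returns $P_i(y)$ if $\operatorname{dist}(y,\mathcal M_i)<1$, and otherwise reports that $y$ is too far away. We define $\mathsf N_p(\theta,r,\varepsilon)$ as the least $n$ for which some deterministic algorithm finds a point of residual at most $\varepsilon$, using at most $n$ queries, on every instance of $\mathcal C_p(\theta,r)$. The algorithm may know $\mathcal E$, $x_0$ and all four parameters, and all other computation is free.

### 2.3 The merit function

Fix a smooth nondecreasing function $\varphi$ that equals $s/2$ for $s\le1/16$ and is constant for $s\ge1/4$. Set
$$
f(x):=\sum_{i=1}^2\varphi\bigl(\operatorname{dist}(x,\mathcal M_i)^2\bigr).
$$
Two queries determine $f(x)$ and $\nabla f(x)$ at any point. We have $f=\frac12\operatorname{res}^2$ wherever either side is below $1/32$. The gradient is globally Lipschitz with an absolute constant. Fix an absolute $L\ge4$ such that $\nabla f$ is $(L-3)$-Lipschitz.

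**Lemma 2.3 (Gradient and distance bounds).** *For an instance of $\mathcal C_p(\theta,r)$ and a point with $\operatorname{res}(x)\le r$,*
$$
\|\nabla f(x)\|^2\ge\tfrac12\theta^2f(x),\qquad \operatorname{dist}(x,\mathcal M)\le2\operatorname{res}(x)/\theta .
$$

*Proof.* Put $q_i=P_i(x)$ and $n_i=x-q_i$. Then $\nabla f(x)=n_1+n_2$ and $q_1-q_2=n_2-n_1$. Since $n_i$ is normal at $q_i$, each summand in (2.2) is at most $\|\nabla f(x)\|^2$. The parallelogram law gives
$$
(1-\cos\theta)\bigl(4f(x)-\|\nabla f(x)\|^2\bigr)\le2\|\nabla f(x)\|^2 .
$$
The first claim follows from $4\theta^2/\pi^2\le1-\cos\theta\le1$. Along the gradient flow of $f$, the residual therefore tends to zero and falls by at least $\theta/2$ per unit length. This proves the second claim. ∎

## 3 Descent from a failure of convexity

Throughout this section, $2<p\le4$. The factor $\rho$ in the next estimate is what separates squared distances from general smooth functions.

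**Lemma 3.1 (Cubic approximation).** *Let $\mathcal N$ be $p$-regular. Let $I$ be a segment of length $\ell\le c$ on which $d:=\operatorname{dist}(\cdot,\mathcal N)\le\rho\le c$. Then some polynomial $\pi$ of degree at most three satisfies*
$$
|d^2-\pi|\le C(\rho\ell^p+\ell^4)\quad\text{on }I .
$$

*Proof.* Fix $x\in I$ and put $z=P_{\mathcal N}(x)$. For $y\in I$ we have $\|P_{\mathcal N}(y)-z\|\le2\ell$, so
$$
d(y)=\min_{\|\xi\|\le4\ell}\|y-\chi_z(\xi)\|.
$$
Let $\tilde\chi$ be the degree-$k$ Taylor polynomial of $\chi_z$ at $0$. Define $\tilde d(y)$ by the same minimum with $\tilde\chi$ in place of $\chi_z$. Then $|d-\tilde d|\le(4\ell)^p$, and hence $|d^2-\tilde d^2|\le C(\rho\ell^p+\ell^4)$.

Consider the polynomial $\Gamma(y,\xi)=\|y-\tilde\chi(\xi)\|^2$. When $\|y-z\|$ and $\|\xi\|$ are below a small absolute constant, its derivatives have absolute bounds and $\nabla^2_\xi\Gamma\succeq I$. Since $x-z$ is normal at $z$, we also have $\|\nabla_\xi\Gamma(y,0)\|\le2\ell$. By strong convexity, the minimizer $\xi(y)$ has norm at most $2\ell$, so it solves $\nabla_\xi\Gamma=0$.

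Implicit differentiation now bounds the first four derivatives of $\xi(y)$, and thus of $\tilde d^2=\Gamma(y,\xi(y))$, by absolute constants. Take for $\pi$ the cubic Taylor polynomial of $\tilde d^2$ on $I$. ∎

Following [3], call $(y,u)$ a *$\gamma$-witness*, for $\gamma>0$, if
$$
f(u)<f(y)+\langle\nabla f(y),u-y\rangle-\tfrac\gamma2\|u-y\|^2 .
\tag{3.1}
$$
A witness can be exploited over distances of order
$$
\bar t(\gamma,\rho):=\min\bigl\{\gamma^{1/2},\,(\gamma/\rho)^{1/(p-2)}\bigr\}.
$$

**Proposition 3.2 (Descent along a witness).** *There is $c_0=c_0(p)>0$ with the following property. Let both manifolds be $p$-regular, and let $(y,u)$ be a $\gamma$-witness with $\operatorname{res}(y),\operatorname{res}(u)\le\rho\le c_0$. Then $\gamma\le8\rho$. If also $\|y-u\|\le t\le c_0\bar t(\gamma,\rho)$, then the unit vector $e=(y-u)/\|y-u\|$ satisfies*
$$
\min_{\nu\in\{-1,1,4\}}f(u+\nu te)\le f(u)-\gamma t^2/8 .
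$$

*Proof.* We first show that $e$ is nearly tangent to both manifolds. Put $\ell=\|y-u\|$ and $n_i=\mathrm{Id}-P_i$. Direct expansion gives
$$
f(u)-f(y)-\langle\nabla f(y),u-y\rangle
=\sum_{i=1}^2\Bigl(\tfrac12\|n_i(u)-n_i(y)\|^2-\langle n_i(y),P_i(u)-P_i(y)\rangle\Bigr).
$$
By (2.1), each inner product on the right is at most $2\rho\ell^2$. Hence (3.1) implies
$$
\gamma\ell^2+\sum_i\|n_i(u)-n_i(y)\|^2\le8\rho\ell^2 .
$$
In particular $\gamma\le8\rho$, and $t\le\sqrt\rho$ if $c_0$ is small.

Let $z=P_i(u)$. From $y-u=(P_i(y)-z)+(n_i(y)-n_i(u))$ and (2.1), we obtain
$$
\|P_{N_z\mathcal M_i}e\|\le2\ell+\sqrt{8\rho}\le5\sqrt\rho .
$$
Comparing $u+se$ with $\chi_z(sP_{T_z\mathcal M_i}e)$ therefore gives
$$
\operatorname{dist}(u+se,\mathcal M_i)\le\rho+5|s|\sqrt\rho+s^2/2\le29\rho,\qquad |s|\le4t .
$$

Set $\phi(s)=f(u+se)$ and $\omega(h)=\rho h^{p-2}+h^2$. By Lemma 3.1, on each subinterval of $[-4t,4t]$ of length at most $8h$, the function $\phi$ is within $Ch^2\omega(h)$ of a cubic. Let $\pi$ be such a cubic for the whole interval.

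For $s\in[0,t]$, write
$$
S_h(s)=h^{-2}\bigl(\phi(s+h)-2\phi(s)+\phi(s-h)\bigr).
$$
The quantity $4h^2(S_{2h}-S_h)$ is the fourth central difference of $\phi$, and fourth differences annihilate cubics. Thus $|S_{2h}-S_h|\le C\omega(h)$ for $h\le t/2$. Since $p>2$, summing over $h=t/2,t/4,\dots$ gives $|S_t-\phi''|\le C\omega(t)$ almost everywhere on $[0,t]$. The second difference quotient of $\pi$ equals $\pi''$, so also $|S_t-\pi''|\le C\omega(t)$.

Now $\omega(t)\le(c_0^{p-2}+c_0^2)\gamma$. For small $c_0$ it follows that
$$
|\phi-\pi|\le\gamma t^2/16\ \text{ on }[-4t,4t],\qquad |\phi''-\pi''|\le\gamma/2\ \text{ a.e. on }[0,t].
$$
Inequality (3.1) reads $\int_0^\ell s\phi''(s)\,ds<-\gamma\ell^2/2$. Hence the affine function $\pi''$ is at most $-\gamma/2$ somewhere on $[0,t]$, and therefore at an endpoint. With $\Delta_\nu=\pi(\nu t)-\pi(0)$, every cubic satisfies
$$
\Delta_1+\Delta_{-1}=t^2\pi''(0),\qquad \Delta_4+4\Delta_{-1}=10t^2\pi''(t).
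$$
So some $\Delta_\nu$ is at most $-\gamma t^2/4$. Replacing $\pi$ by $\phi$ loses at most $\gamma t^2/8$. ∎

## 4 An optimal accelerated projection method

The method runs cycles of length about $\gamma^{-1/2}$. It shortens the cycle when it finds a witness, and lengthens the cycle when it finds none but progress is slow.

**Theorem 4.1 (Upper bound without tuning).** *For each $p>2$ there are $c,C>0$ such that the following holds whenever $0<\theta\le\pi/2$, $0<r\le c$ and $0<\varepsilon\le r/2$. On every instance of $\mathcal C_p(\theta,r)$, Algorithm 2 returns a point of residual at most $\varepsilon$ after at most $C\,\mathsf B_p(\theta,r,\varepsilon)$ queries. This point is within distance $2\varepsilon/\theta$ of $\mathcal M$.*

For $p>4$ we have $\mathcal C_p\subset\mathcal C_4$ and $\mathsf B_4\le2\mathsf B_p$. We may therefore assume $p\le4$ in this section.

### 4.1 One cycle

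The inner iteration is Nesterov's method [16]. Accumulating the regularization, as in [1, 10], avoids a logarithmic loss. We compare all iterates with a computed point $w$, so that every convexity inequality used in the analysis can be tested.

**Algorithm 1: $\operatorname{Cycle}(x,\gamma)$, for $\gamma=4^{-J}$ with an integer $J\ge0$.**

1. Set $z_0=x$ and $h_0=f$. For $j=0,\dots,J$, put
$$
\sigma_j=4^j\gamma,\qquad \kappa_j=\sqrt{\sigma_j/L},\qquad m_j=\lceil3/\kappa_j\rceil,\qquad h_{j+1}=h_j+\sigma_j\|\cdot-z_j\|^2 .
$$
Starting from $u_{-1}=u_0=z_j$, compute
$$
y_i=u_i+\frac{1-\kappa_j}{1+\kappa_j}(u_i-u_{i-1}),\qquad u_{i+1}=y_i-\frac1L\nabla h_{j+1}(y_i),\qquad 0\le i<m_j,
$$
and set $z_{j+1}=u_{m_j}$.
2. Set $w=z_{J+1}-L^{-1}\nabla h_{J+1}(z_{J+1})$.
3. Test the pairs $(y_i,u_i)$ of all stages in chronological order, and then all pairs $(y_i,w)$. If none is a $\gamma$-witness, return $x^+=w$.
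4. Otherwise let $(y,u)$ be the first witness and put $e=(y-u)/\|y-u\|$. Return a minimizer $x^+$ of $f$ among $w$, all the points $u_i$, and the points $u+\nu2^{-l}e$, where $\nu\in\{-1,1,4\}$ and $l=0,1,\dots,\gamma^{-1/2}$.

**Lemma 4.2 (Progress of a cycle).** *Under the hypotheses of Theorem 4.1, let $0<\rho:=\operatorname{res}(x)\le r$. Algorithm 1 uses at most $C\gamma^{-1/2}$ queries, and $f(x^+)\le f(x)$. Moreover:*

*(i) If it finds no witness, then $f(x)-f(x^+)\ge c\,\theta^2f(x^+)/\gamma$.*

*(ii) If it finds a witness, then $\gamma\le24\rho$ and $f(x)-f(x^+)\ge c\,\gamma\,\bar t(\gamma,\rho)^2$.*

*Proof.* The query bound follows from $\sum_jm_j\le C\gamma^{-1/2}$. Each $\nabla h_j$ is $L$-Lipschitz, because $2\sum_j\sigma_j\le3$.

Fix a stage, and write $h=h_{j+1}$, $\sigma=\sigma_j$ and $\kappa=\kappa_j$. If $(y_i,u)$ is not a witness, then $\sigma\ge\gamma$ gives
$$
h(u)\ge h(y_i)+\langle\nabla h(y_i),u-y_i\rangle+\tfrac\sigma2\|u-y_i\|^2 .
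$$
Together with $h(u_{i+1})\le h(y_i)-\|\nabla h(y_i)\|^2/(2L)$, this yields
$$
h(u_{i+1})-h(u)\le\tfrac{L-\sigma}2\|y_i-u\|^2-\tfrac L2\|u_{i+1}-u\|^2 .
\tag{4.1}
$$
Take $u=u_i$. Then $h(u_i)+\frac L2\|u_i-u_{i-1}\|^2$ does not increase before the first witness. Since $h_{j+1}(z_j)=h_j(z_j)$, it stays at most $f(x)$ across stages. Consequently,
$$
f(u_i)+\gamma\|u_i-x\|^2\le f(x),\qquad \|u_i-u_{i-1}\|\le\rho,\qquad \operatorname{res}(y_i)\le3\rho,
\tag{4.2}
$$
up to and including the first witness of the form $(y_i,u_i)$. If there is no such witness, (4.2) holds throughout, and its first inequality also holds for $w$.

*(i)* Put $v_i=u_{i-1}+(u_i-u_{i-1})/\kappa$ and $\bar u=(1-\kappa)u_i+\kappa w$. Then
$$
u_{i+1}-\bar u=\kappa(v_{i+1}-w),\qquad y_i-\bar u=\kappa\bigl[(1-\kappa)(v_i-w)+\kappa(y_i-w)\bigr].
$$
Add (4.1) for $u=u_i$ and for $u=w$, with weights $1-\kappa$ and $\kappa$. The right side is at most
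$$
\tfrac L2\|y_i-\bar u\|^2-\tfrac L2\|u_{i+1}-\bar u\|^2-\tfrac{\sigma\kappa}2\|y_i-w\|^2 .
$$
Using $L\kappa^2=\sigma$ and convexity of the squared norm, we obtain
$$
h(u_{i+1})-h(w)+\tfrac\sigma2\|v_{i+1}-w\|^2\le(1-\kappa)\bigl[h(u_i)-h(w)+\tfrac\sigma2\|v_i-w\|^2\bigr].
$$
Set $A_j=h_j(z_j)-h_j(w)$. Iterating from $v_0=z_j$ gives
$$
A_{j+1}\le(1-\kappa_j)^{m_j}\bigl(A_j-\tfrac{\sigma_j}2\|z_j-w\|^2\bigr),\qquad 0<(1-\kappa_j)^{m_j}\le\tfrac1{16}.
$$
Step 2 ensures $A_{J+1}\ge\|\nabla h_{J+1}(z_{J+1})\|^2/(2L)\ge0$. By backward induction, each difference in parentheses is nonnegative. Therefore
$$
\tfrac{\sigma_j}2\|z_j-w\|^2\le A_j\quad(j\le J),\qquad A_j\le16^{-j}A_0\quad(j\le J+1).
$$
Since $\|\nabla h_{J+1}(w)\|\le2\|\nabla h_{J+1}(z_{J+1})\|$, it follows that
$$
\|\nabla f(w)\|\le2\sqrt{2LA_{J+1}}+2\sum_{j=0}^J\sqrt{2\sigma_jA_j}\le C\sqrt{\gamma A_0}.
$$
Finally, $A_0=f(x)-f(w)\ge0$, so Lemma 2.3 applies at $w$ and proves (i).

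*(ii)* By (4.2), both points of the first witness $(y,u)$ have residual at most $3\rho$. Proposition 3.2 gives $\gamma\le24\rho$. Let $t$ be the largest power of two not exceeding $c_0\bar t(\gamma,3\rho)$. Then $t\ge\frac12c_0\gamma^{1/(p-2)}$. As $\gamma\le24r$ is small, $t$ is among the step lengths tested in Step 4.

Write $y=y_i$. Each of $u$, $u_i$ and $u_{i-1}$ satisfies the first inequality of (4.2). If one of them is at distance at least $t/4$ from $x$, it lowers $f$ by at least $\gamma t^2/16$. Otherwise $\|y-x\|\le3t/4$ and $\|y-u\|\le t$, and Proposition 3.2 gives a decrease of at least $\gamma t^2/8$. Since $t\ge c\,\bar t(\gamma,\rho)$, this proves (ii). ∎

### 4.2 Adapting the cycle length

**Algorithm 2: Accelerated projection method.** Start with $x=x_0$ and $\gamma=1$. While $\operatorname{res}(x)>\varepsilon$:

1. Compute $x^+=\operatorname{Cycle}(x,\gamma)$.
2. If a witness was found, replace $\gamma$ by $4\gamma$. If none was found and $f(x^+)>f(x)/4$, replace $\gamma$ by $\gamma/4$.
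3. Replace $x$ by $x^+$.

*Proof of Theorem 4.1.* For $24r<1$, no witness occurs at $\gamma=1$. By Lemma 4.2(i), $\gamma$ can decrease only when $\gamma\ge c\theta^2$. Thus $c\theta^2\le\gamma\le1$ throughout, and every cycle costs at most $C/\theta$ queries.

Fix $\rho=2^{-l}r$ and consider the consecutive cycles whose input residual lies in $(\rho/2,\rho]$. A cycle that keeps $\gamma$ unchanged at least halves the residual, so there is at most one such cycle.

For each value of $\gamma$, the transitions $\gamma\to4\gamma$ and $4\gamma\to\gamma$ alternate. We match them in pairs, leaving at most one transition unmatched. The costs of the unmatched cycles form a geometric sum of at most $C/\theta$.

A matched pair costs at most $C\gamma^{-1/2}$ queries and earns both decreases of Lemma 4.2. Its decrease of $f$ per query is therefore at least
$$
c\bigl(\theta^2\rho^2\gamma^{-1/2}+\gamma^{3/2}\bar t(\gamma,\rho)^2\bigr).
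$$
The first term decreases with $\gamma$ and the second increases. They agree at
$$
\gamma_*=\max\bigl\{(\theta\rho)^{2/3},\ \rho\,\theta^{(p-2)/(p-1)}\bigr\}.
$$
Hence every pair gains at least $c\theta^2\rho^2\gamma_*^{-1/2}$ per query. The total decrease is at most $\rho^2/2$, so the cycles under consideration cost at most
$$
C\bigl(\theta^{-1}+\theta^{-2}\gamma_*^{1/2}\bigr)\le C\bigl(\theta^{-1}+\rho^{1/3}\theta^{-5/3}+\rho^{1/2}\theta^{-\beta_p}\bigr).
$$
Summing over $0\le l<\log_2(r/\varepsilon)$ proves the query bound. The distance bound is Lemma 2.3. ∎

## 5 Lower bounds and angle scaling

**Theorem 5.1 (Matching lower bound).** *For each $p>2$ there is $c>0$ such that, whenever $\theta,r,\varepsilon/r\in(0,c]$,*
$$
\mathsf N_p(\theta,r,\varepsilon)\ge c\,\mathsf B_p(\theta,r,\varepsilon).
$$
*The first two terms of $\mathsf B_p$ remain necessary when $\mathcal M_2$ is affine and $\mathcal M_1$ is the graph of a polynomial map of degree at most two over a subspace.*

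### 5.1 Hidden subspaces and the logarithmic term

We use the resisting-oracle argument of [15] in the following form.

**Lemma 5.2 (Hidden subspaces).** *Let $(\mathcal M_1,\mathcal M_2,0)\in\mathcal C_p(\theta,r)$, and let $\{0\}=V_0\subset\dots\subset V_n$ be subspaces of $\mathcal E$. Suppose that $P_i(y)\in V_{l+1}$ whenever $l<n$, $y\in V_l$ and $\operatorname{dist}(y,\mathcal M_i)<1$. If $\operatorname{res}>\varepsilon$ on $V_n$, then $\mathsf N_p(\theta,r,\varepsilon)>n$.*

*Proof.* For a linear isometry $U:\mathcal E\to\mathbb R^{\dim\mathcal E+n+1}$, consider the manifolds $\{y:U^*y\in\mathcal M_i\}$. They are rotated products of $\mathcal M_i$ with $\mathbb R^{n+1}$, so they form an instance of the same class. Its residual is $\operatorname{res}(U^*y)$, and its projections are $y+U(P_i(U^*y)-U^*y)$.

We choose $U$ while the algorithm runs. Suppose that $U$ has been fixed on $V_l$ when the algorithm queries the point $y_l$. Require that $U(V_l^\perp)$ be orthogonal to $y_0,\dots,y_l$. Then $U^*y_l$ lies in $V_l$ and is already determined. Extending $U$ to $V_{l+1}$ determines the reply.

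Treat the output as a final point $y_n$. The dimension leaves room for all these choices, and the output satisfies $U^*y_n\in V_n$. ∎

**Proposition 5.3 (Affine instances).** *If $\theta\le1/4$ and $\varepsilon<e^{-16}r$, then $\mathsf N_p(\theta,r,\varepsilon)\ge(8\theta)^{-1}\log(r/\varepsilon)$.*

*Proof.* This is the classical chain argument, written for two projections. Put
$$
n=\lfloor(8\theta)^{-1}\log(r/\varepsilon)\rfloor,\qquad m=\lceil1/\theta\rceil,\qquad d=m+n+1,\qquad \lambda=1-2\theta .
$$
On $\mathbb R^d$, define $(Ax)_1=x_1$ and $(Ax)_i=x_i-\lambda x_{i-1}$ for $i\ge2$. Let $b_i=r/\sqrt m$ for $i\le m$, and $b_i=0$ otherwise. The odd equations of $Ax=b$ define $\mathcal M_1$, and the even equations define $\mathcal M_2$.

Rows of equal parity are orthogonal, and all row norms lie in $[1,\sqrt2]$. Hence
$$
\|Ax-b\|/\sqrt2\le\operatorname{res}(x)\le\|Ax-b\|,
$$
and in particular $\operatorname{res}(0)\le r$.

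Let $\hat A$ be $A$ with normalized rows. The least singular value of $A$ is at least $2\theta$, so $\hat A\hat A^*\succeq2\theta^2I$. Changing the signs of the even rows shows that the spectrum of $\hat A\hat A^*$ is symmetric about $1$. The sum of the tangent projectors is therefore $2I-\hat A^*\hat A\succeq2\theta^2I$, which gives (2.2).

For $l\ge1$, let $V_l$ be the span of the first $m+l$ coordinate vectors. Each projection maps $V_l$ into $V_{l+1}$, also for $l=0$. For $x\in V_n$ we have $\sum_i\lambda^{d-i}(Ax)_i=x_d=0$. The Cauchy–Schwarz inequality gives
$$
\operatorname{res}(x)\ge\lambda^dr\sqrt{m(1-\lambda^2)/2}\ge re^{-8-4\theta n}>\varepsilon .
$$
Lemma 5.2 applies. ∎

### 5.2 Nonlinear chains

Let $K\ge4$ be even. Write $w=(b_1,a_1,\dots,b_K,a_K)\in\mathbb R^{2K}$, and put $W_j=\{w:w_i=0\text{ for }i\ge2j\}$. For a smooth map $g$ from $\mathbb R^{2K}$ to a Euclidean space $Y$, define
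$$
E(w):=\|a-b\|^2+\|g(w)\|^2 .
$$
We call $g$ a *chain* if the following hold with absolute constants.

- **(C1)** $E\le CK\|\nabla E\|^2$ everywhere.
- **(C2)** $E(0)\le CK$, and $E\ge cK$ on $W_{K/2}$.
- **(C3)** There are subspaces $Y_1\subset\dots\subset Y_K\subset Y$ such that $g(w)\in Y_j$ and $Dg(w)^*Y_j\subset W_j$ for all $w\in W_j$.

Property (C1) will give the angle condition. The other two will force an algorithm to traverse half the chain.

**Lemma 5.4 (Quadratic chain).** *For every even $K\ge4$ there is a chain of degree two with $\|D^2g\|\le C$ and $\|Dg\|\le C(1+\|g\|^{1/2})$.*

**Lemma 5.5 (Scalar chain).** *For every even $K\ge4$ there is a real-valued chain with $\|Dg\|\le C$ and $\|D^jg\|\le C_jK^{-1/2}$ for every $j\ge2$.*

Both lemmas are proved in Appendix A.

### 5.3 From chains to manifolds

We insert a linear block between $b_j$ and $a_j$ that takes about $m$ projections to cross. In $\mathbb R^{6m}$, let
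$$
Z_1=\{x:x_{2i-1}=x_{2i},\ 1\le i\le3m\},\qquad Z_2=\{y:y_{2i}=y_{2i+1},\ 1\le i<3m\}.
$$
Define two orthonormal functionals on $Z_1$ by
$$
b(x)=(2m)^{-1/2}\sum_{i\le2m}x_i,\qquad a(x)=(2m)^{-1/2}\sum_{i>4m}x_i .
$$
On $Z_1\times Z_2$, the form $Q(x,y)=\|x-y\|^2$ is the sum of the $6m$ squared increments of the sequence $y_1,x_1,y_2,x_3,y_4,\dots,y_{6m}$. Any two entries of $(x,y)$ thus differ by at most $\sqrt{6mQ}$. It follows that
$$
(a(x)-b(x))^2\le12m^2Q,\qquad \|(x,y)\|\le C\bigl(|b(x)|+m\sqrt Q\bigr).
\tag{5.1}
$$

Constant sequences have $Q=0$ and $a=b$. A sequence that rises linearly from $0$ to $(2m)^{-1/2}$ over its middle third has $b=0$, $a=1$ and $Q=1/(4m^2)$. The minimum of $Q$ for prescribed $(b,a)$ is therefore
$$
\mu^2(a-b)^2,\qquad\text{where}\quad \frac1{4m}\le\mu\le\frac1{2m}.
\tag{5.2}
$$
By (5.1), the minimizer is a linear function of $(b,a)$ with operator norm at most $C$.

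Take $K$ such blocks, and let $R:Z_1^K\to\mathbb R^{2K}$ collect the functionals, so that $\|R\|=1$. For a chain $g$ and a length $s>0$, define
$$
G(x)=\mu s\,g(Rx/s),\qquad \mathcal M_1=\{(x,G(x)):x\in Z_1^K\},\qquad \mathcal M_2=Z_2^K\times\{0\}.
$$

**Proposition 5.6 (Curved instances).** *There are absolute constants $c_1,c_2>0$ with the following property. Let $s\ge\theta$, and let $K$ be the largest even integer not exceeding $c_2r/(\theta s)$. Suppose $K\ge4$, and set $m=\lfloor c_1/(\theta\sqrt K)\rfloor$. Then $m\ge1$ and $\mu\asymp\theta\sqrt K$. Suppose also that*

*(a) $\|D^jG\|\le1$ for $2\le j\le k$, and $D^kG$ is $\alpha$-Hölder with constant one;*

*(b) $\|DG\|\le1$ wherever $\|G\|\le2r$.*

*Then, for $\varepsilon\le cr$,*
$$
\mathsf N_p(\theta,r,\varepsilon)\ge c\,r^{1/2}s^{-1/2}\theta^{-3/2}.
\tag{5.3}
$$

*Proof.* We choose $c_1$ first and then $c_2\le c_1^2$. Since $\theta^2K\le c_2r$, we have $m\ge1$, and (5.2) gives $\mu\asymp\theta\sqrt K$.

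*Regularity.* At $z=(x,G(x))$, the tangent vectors are $\xi=(v,DG(x)v)$, and $\|v\|\le\|\xi\|$. Put $\chi_z(\xi)=(x+v,G(x+v))$. The derivative bounds of Definition 2.1 follow from (a). Every $z'\in\mathcal M_1$ has this form for some $v$, and
$$
\|z'-z-\xi\|\le\tfrac12\|v\|^2\le\tfrac12\|z'-z\|^2 .
$$
This gives (2.1) and the last condition of Definition 2.1.

*Angle condition.* For $q_1=(x,G(x))$ and $q_2=(y,0)$, put $\Phi(x,y)=\|q_1-q_2\|^2$. Let $H$ be the blockwise minimizing map from (5.2), and extend $Q$ by summing over the blocks. Write $(x,y)=sHw+v$, where $w=Rx/s$ and all the functionals vanish on $v$. Minimality gives
$$
\Phi=\mu^2s^2E(w)+Q(v).
\tag{5.4}
$$
Differentiating in $w$ and along $v$, and using (5.1), we find
$$
\mu^2s\|\nabla E(w)\|\le C\|\nabla\Phi\|,\qquad 2Q(v)=\langle\nabla\Phi,v\rangle\le Cm\sqrt{Q(v)}\,\|\nabla\Phi\|.
$$
By (C1), it follows that $\Phi\le Cm^2K\|\nabla\Phi\|^2\le Cc_1^2\theta^{-2}\|\nabla\Phi\|^2$. If $\|q_1-q_2\|\le2r$, then (b) shows that $\|\nabla\Phi\|^2$ is at most eight times the left side of (2.2). Hence (2.2) holds when $c_1$ is small.

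*Initial residual.* We have $0\in\mathcal M_2$, and (C2) gives $\operatorname{res}(0)\le C\mu s\sqrt K\le C\theta sK$. This is at most $r$ when $c_2$ is small.

*Hidden subspaces.* For $1\le j\le K$ and $0\le i\le2m$, let $X_{j,i}\subset(\mathbb R^{6m})^K$ consist of the vectors that vanish after entry $2m+i$ of block $j$. List the spaces $X_{j,i}\times Y_j$ lexicographically, preceded by $\{0\}$. The projection $P_2$ averages neighboring entries, so it advances at most one place in this list.

For $P_1$, it suffices to show that $X\times Y_j$ is invariant when $X=X_{j,i}$ and $i$ is even. Let $(\bar x,\eta)\in X\times Y_j$ have nearest point $(x,G(x))$ at distance less than one. Put
$$
x'=P_Xx\in Z_1^K,\qquad \delta=\|x-x'\|,\qquad \zeta=\|G(x)-\eta\|.
$$
Then $Rx'\in W_j$ and $R^*W_j\subset X$. By (C3), $G(x')\in Y_j$, while $DG(x')(x-x')$ is orthogonal to $Y_j$. Projecting the Taylor expansion of $G(x)$ at $x'$ onto $Y_j$ gives
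$$
\|G(x')-\eta\|\le\zeta+\delta^2/2 .
$$
Replacing $x$ by $x'$ therefore changes the squared distance by at most $-\delta^2(1-\zeta-\delta^2/4)$. The factor in parentheses is positive, because $\zeta^2+\delta^2<1$. Minimality forces $\delta=0$, which proves the invariance.

*Counting queries.* The space $V_n=X_{K/2,0}\times Y_{K/2}$ has position $n\ge mK/2$ in the list. If $q\in V_n$ and $\operatorname{res}(q)<1$, then $P_1(q)\in V_n$. By (5.4) and (C2),
$$
2\operatorname{res}(q)^2\ge\|P_1(q)-P_2(q)\|^2\ge c\mu^2s^2K\ge cr^2 .
$$
Lemma 5.2 gives $\mathsf N_p>mK/2\ge c\sqrt K/\theta$, which is (5.3). ∎

*Proof of Theorem 5.1.* Proposition 5.3 gives the first term of $\mathsf B_p$, and in particular $\mathsf N_p\ge1/\theta$. This also covers (5.3) when $K<4$. In what follows, $\Lambda\ge1$ is a large constant, and $\theta$ and $r$ are then taken small. Note that $\mu\le C\sqrt{r\theta/s}\le C\sqrt r$.

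The second term is at most $1/\theta$ if $r\le\theta^2$. If $r>\theta^2$, use the quadratic chain with $s=\Lambda(r\theta)^{1/3}\ge\theta$. Then
$$
\|D^2G\|\le C\mu/s\le C\Lambda^{-3/2},\qquad \|DG\|\le C\mu+C\sqrt{\mu\|G\|/s},
$$
and all higher derivatives vanish. Thus (a) and (b) hold, and (5.3) gives $c\,r^{1/3}\theta^{-5/3}$. Here $\mathcal M_1$ is a quadratic graph and $\mathcal M_2$ is linear. The embedding in Lemma 5.2 preserves both properties.

For the third term, use the scalar chain with $s=\Lambda\theta^{1/(p-1)}\in[\theta,1]$. Then
$$
\|DG\|\le C\mu,\qquad \|D^jG\|\le C\theta s^{1-j}\quad(2\le j\le k+1).
$$
Treating distances below and above $s$ separately, we see that the Hölder constant of $D^kG$ is at most $C\theta s^{1-p}=C\Lambda^{1-p}$. Since $s\le1$, the same bound holds for $\|D^jG\|$ when $2\le j\le k$. Again (a) and (b) hold, and (5.3) gives $c\,r^{1/2}\theta^{-\beta_p}$. ∎

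### 5.4 The range of Chebyshev scaling

**Corollary 5.7 (Sharp complexity and threshold).** *Fix $p>2$, and let $\theta$, $r$ and $\varepsilon/r$ be sufficiently small. Then (1.1) holds, with constants depending only on $p$. For a fixed such ratio $\varepsilon/r$ and $\theta\downarrow0$,*
$$
\mathsf N_p(\theta,r,\varepsilon)=O(\theta^{-1})\quad\Longleftrightarrow\quad r=O(\theta^2).
$$

*Proof.* Combine Theorems 4.1 and 5.1. The second term of $\mathsf B_p$ equals $\theta^{-1}(r/\theta^2)^{1/3}$. The third is at most $\theta^{-1}(r/\theta^2)^{1/2}$, because $\beta_p<2$. ∎

**Remark 5.8 (Tangent perturbations).** The retractions of [5, 20] start from $x+\eta$, with $x\in\mathcal M$ and $\eta\in T_x\mathcal M$. For small $\eta$, this point has residual at most $\|\eta\|^2$. Suppose the manifolds are $p$-regular and (2.2) holds with $r=\|\eta\|^2$. For $\varepsilon\le r/2$, Algorithm 2 then reaches residual $\varepsilon$ in
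$$
O\bigl(\theta^{-1}\log(\|\eta\|^2/\varepsilon)+\|\eta\|^{2/3}\theta^{-5/3}+\|\eta\|\theta^{-\beta_p}\bigr)
$$
projections. Steps of length $O(\theta)$ thus have the cost predicted in [20], up to a constant. The algorithm branches, and we do not claim that it induces a smooth retraction.

## 6 Conclusion

For $p$-regular manifolds under a uniform angle condition, the deterministic cost of feasibility is the subspace cost plus two curvature terms that do not depend on the target accuracy. Linearization gives the correct order for a fixed relative reduction exactly up to residuals of order $\theta^2$. At a fixed small residual, the best exponent of $1/\theta$ falls from nearly $2$ to $5/3$ as $p$ increases from $2$ to $4$, and it stays there.

The lower bounds use high dimension, deterministic algorithms, and projections within unit distance of the manifolds. We have not determined whether randomization or distant projections can improve on (1.1).

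## Appendix A. Proofs of the chain lemmas

### A.1 Proof of Lemma 5.4

Set $w_0=1$. Let $g$ have the components
$$
w_{2l-1}-w_{2l-2}\quad(1\le l\le K),\qquad \frac{1-w_i^2}{\sqrt6},\quad \frac{w_i(1-w_i)}{\sqrt3}\quad(1\le i\le2K).
$$
Then
$$
E(w)=\sum_{i=1}^{2K}\Bigl[(w_i-w_{i-1})^2+\tfrac16(1-w_i^2)^2+\tfrac13w_i^2(1-w_i)^2\Bigr].
$$
The last two terms add up to $2\int_1^{w_i}t^2(t-1)\,dt$. This is the quartic version of the potential in [4], written as a sum of squares of quadratics.

The derivative bounds follow from $\|Dg\|\le C(1+\max_i|w_i|)$ and $w_i^2\le1+\sqrt6\|g\|$. We have $E(0)=1+K/3$ and $E\ge K/6$ on $W_{K/2}$, which gives (C2).

For (C3), let $Y_j$ be spanned by the coordinates of the first kind with $l\le j$, all those of the second kind, and those of the third kind with $i<2j$. The required inclusions hold because $1-w_i^2$ has zero derivative at $w_i=0$.

For (C1), put $F=\frac12\nabla E$. Let $\delta_i=w_{i+1}-w_i$ for $i<2K$, and let $\delta_{2K}=0$. Then
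$$
\delta_i=\delta_{i-1}-w_i^2(1-w_i)-F_i,\qquad 1\le i\le2K .
\tag{A.1}
$$
Define
$$
B=\|w-\mathbf 1\|^2,\qquad S=\langle F,w-\mathbf 1\rangle=\sum_{i=0}^{2K-1}\delta_i^2+\sum_{i=1}^{2K}w_i^2(1-w_i)^2 .
$$
We have $E\le S+B$ and $S\le\|F\|\sqrt B$. If all $w_i\ge1/2$, then $B\le4S$, and so $E\le20\|F\|^2$. In general $B\le\frac92K+4S$, and so $E\le C(K+\|F\|^2)$. It therefore suffices to show that $\|F\|\ge1/400$ whenever some $w_i<1/2$.

Suppose otherwise, and let $i$ be the first index with $w_i<1/2$. The function $t-\frac12-t^2(1-t)$ is increasing and equals $-\frac18$ at $t=\frac12$. Hence (A.1) gives $\delta_i\le-\frac18+\frac1{400}$.

While $w_l\le1$, each step of (A.1) raises the slope by at most $1/400$. Thus $\delta_l\le-1/16$ for $i\le l\le\min\{i+24,2K\}$. If the chain continues beyond this range, then $w_{i+24}\le-1$. From there on $w_l^2(1-w_l)\ge2$, and the slopes keep decreasing. In either case $\delta_{2K}<0$, a contradiction. ∎

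### A.2 Proof of Lemma 5.5

Fix an even smooth function $\psi:\mathbb R\to[0,1]$ supported in $[-\frac14,\frac14]$, with $\psi(0)=1$. Put $\eta=1/(4\|\psi'\|_\infty)\le1/16$, and define
$$
\phi(u,v)=\sqrt{1+u^2}-v+\eta\,\psi(u)\sin(v/\eta).
$$
All derivatives of $\phi$ of positive order are bounded. Moreover,
$$
\phi(0,0)=1,\qquad \nabla\phi(0,0)=0,\qquad \phi(u,v)\ge u-v .
$$
For $|u|\le1/4$ we have $\partial_1\phi\le1/2$. Consequently,
$$
\partial_1\phi(u,v)>\tfrac12\quad\Longrightarrow\quad\partial_2\phi(u,v)=-1 .
\tag{A.2}
$$

Set $g=K^{-1/2}h$, where
$$
h(w)=-b_1+\sum_{j=1}^{K-1}\phi(a_j,b_{j+1}).
$$
The summands depend on disjoint pairs of variables, which gives the derivative bounds. Property (C3) holds with $Y_j=\mathbb R$, because $\nabla\phi(0,0)=0$.

For (C2), note that $E(0)\le K$. On $W_{K/2}$, the last $K/2$ summands equal one. Applying $\phi(u,v)\ge u-v$ to the others gives
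$$
h(w)\ge K/2+\sum_j(a_j-b_j).
$$
Hence $g+\|a-b\|\ge\sqrt K/2$, and $E\ge K/8$.

For (C1), we claim that at every point some $j$ satisfies
$$
(\partial_{b_j}+\partial_{a_j})h\le-\tfrac12 .
$$
If this fails, then $\partial_{b_1}h=-1$ forces $\partial_{a_1}h>1/2$, and (A.2) gives $\partial_{b_2}h=-1$. Continuing in this way, we reach $\partial_{b_K}h=-1$. Since $\partial_{a_K}h=0$, the index $j=K$ gives a contradiction.

The operator $\partial_{b_j}+\partial_{a_j}$ annihilates $\|a-b\|^2$. The claim therefore yields $|g|\le\sqrt{2K}\,\|\nabla E\|$. Finally,
$$
2\|a-b\|\le\|\nabla E\|+2|g|\,\|\nabla g\|\le C\sqrt K\,\|\nabla E\|,
$$
which proves (C1). ∎
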